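\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ball}{\mathbb{B}^d}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Xa}{X_{\mathrm{agr}}}
\newcommand{\Xd}{X_{\mathrm{dis}}}

\begin{document}

\title{\bf The price of being unhinged:\\
On the number of features needed by\\ a noise-robust convex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LS22} showed that a linear classifier minimizing the noise-robust ``unhinged'' loss can have error $1/2$ on clean data that is separable with a margin. We show that the failure persists for every feature space and every regularizer, unless the number of features is exponential in the inverse margin. For any $m\ge 1/\gamma$ features on a ball of dimension $\Omega(\log m)$, we construct two clean distributions with margin $\gamma$ on which the unhinged loss is exactly the same function, although every classifier has error at least $\frac12m^{-O(\gamma)}$ on one of them. A matching upper bound shows that $(1/\epsilon)^{\Theta(1/\gamma)}$ features are necessary and sufficient for error $\epsilon$.
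\end{abstract}

\section{Introduction}

The unhinged loss $\phi^\star(z)=1-z$ of \citet{VRMW15} has an unusual property: random classification noise (RCN) does not move its minimizers, whatever class of functions it is minimized over. Whether those minimizers classify well is a separate question. This note determines how many features the class must use before they do.

\medskip
\noindent{\bf Background.}
\citet{LS10} proved that RCN defeats a broad family of convex potential functions. The unhinged loss avoids their result by being unbounded below, and \citet{VRMW15} showed that, up to scaling and shifting, it is the only convex potential that is robust to RCN in a strong sense. \citet{LS22} then gave a noise-free distribution on three points in the plane, separable with a margin, on which the bounded-norm linear function minimizing the unhinged loss has error $1/2$.

One might blame the linear model for this, rather than the loss. Indeed, \citet[Appendix~G of the arXiv version]{VRMW15} give an example of the same kind and point to richer classes, such as those defined by a Gaussian kernel. \citet{MNW22} argue that the model class is also responsible for the result of \citet{LS10}. A few extra features certainly repair an example with three points.

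\medskip
\noindent{\bf This note.}
We show that no small set of features repairs all examples. Fix any space $V$ spanned by $m\ge1/\gamma$ bounded functions, which need not be linear or continuous. Our main result, Theorem~\ref{t:main}, gives two clean distributions, each linearly separable with margin $\gamma$, that assign \emph{exactly} the same unhinged loss to every function in $V$, although every classifier has error at least
\[
\tfrac12\, m^{-O(\gamma)}\ \ge\ \tfrac12-O(\gamma\ln m)
\]
on one of them. So for polynomially many features the worst-case error tends to $1/2$ as $\gamma\to0$, regardless of the constraints, regularizer or optimizer. Theorem~\ref{t:kernel} is a version for arbitrary bounded kernels.

Theorem~\ref{t:upper} shows that the rate $m^{-\Theta(\gamma)}$ is the right one. Consequently, the least number of features with which the unhinged loss guarantees error $\epsilon$ is $(1/\epsilon)^{\Theta(1/\gamma)}$ (Corollary~\ref{c:tight}). By comparison, minimizing the hinge loss over the original features gives error zero on the same clean data.

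\medskip
\noindent{\bf Earlier lower bounds.}
The closest result that we know of is due to \citet{DF20}. For fixed $s\in(0,1)$, they show that reaching error $1/2-\gamma^{1-s}$ with non-adaptive statistical queries, in dimension of order $\gamma^{-2-2s/5}$, requires the number of queries or the inverse tolerance to be $\exp(\Omega(\gamma^{-2s/5}))$. This limits approximate minimization of the unhinged loss, but not exact minimization. For the unhinged loss we raise the bound to $\exp(\Omega(\gamma^{-s}))$, remove the tolerance, and need only dimension $O(\gamma^{-s})$. Their theorem covers arbitrary queries, which ours does not. We take from their work the idea of two targets that read different blocks of coordinates, hidden by a random symmetry.

\citet{F11} proved a superpolynomial lower bound for learning conjunctions to vanishing error from approximate, adaptively chosen values of a linear loss. \citet{DLS14} used spherical harmonics to prove lower bounds for kernels and finite-dimensional feature spaces, but their bounds need adversarial label noise. The use of measures that annihilate low-degree polynomials is standard \citep[see][]{S11,DKS17}. The main new steps here are the measures of Lemma~\ref{l:plane}, which give the optimal exponent, and the correction in Section~\ref{s:exact}, which turns approximate equality into equality.

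\section{Preliminaries}

\subsection{Background: the negative result of \citet{LS22}}

\noindent{\bf Separable learning problems.}
Let $\Ball$ be the Euclidean unit ball of $\R^d$. A distribution $\cD$ over $\Ball\times\{-1,1\}$ has \emph{margin $\gamma$} if some unit vector $w$ satisfies $y(w\cdot x)\ge\gamma$ almost surely.\footnote{\citet{LS22} normalize $w$ in $\ell_1$, which makes no difference for their example. The targets in Theorem~\ref{t:main} have $\ell_1$ norm $O(\sqrt{\ln m})$, so with that normalization they have margin $\Omega(\gamma/\sqrt{\ln m})$.} A \emph{classifier} is a Borel map $h:\Ball\to\{-1,1\}$, and $\err_\cD(h)=\Pr_\cD[h(x)\ne y]$. Our lower bounds extend to randomized classifiers by averaging.

\medskip
\noindent{\bf The unhinged loss.}
For $f:\Ball\to\R$, put $U_\cD(f)=\E_\cD[1-yf(x)]$. If $\overline\cD_\eta$ is obtained from $\cD$ by flipping the label with probability $\eta<1/2$, then
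\begin{equation}\label{e:noise}
U_{\overline\cD_\eta}(f)-1=(1-2\eta)\,(U_\cD(f)-1).
\end{equation}
This is why noise does not affect the minimizers.

\begin{theorem}[\citealp{LS22}]\label{t:LS}
For $0<\gamma<0.0901$ there is a distribution $\cD$ on three labeled points in the unit disc, with margin $\gamma$, such that for every $R>0$ the minimizer $f$ of $U_\cD$ over $\{x\mapsto v\cdot x:\|v\|\le R\}$ has $\err_\cD(\sign f)=1/2$.
\end{theorem}

\subsection{Richer feature spaces: a way out?}

\begin{definition}
A \emph{feature space} is a finite-dimensional linear space $V$ of bounded Borel functions from $\Ball$ to $\R$.
\end{definition}

We put no quantitative bound on the features, and $V$ may depend on $d$ and $\gamma$. A learner may minimize $U_\cD$ over any subset $\cF$ of $V$, convex or not. Theorem~\ref{t:LS} is the case in which $V$ consists of the linear functions and $\cF$ is a ball.

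\medskip
\noindent{\bf Standard facts.}
For a signed measure $\nu$, we write $|\nu|$ for its variation and $\|\nu\|$ for the total mass of $|\nu|$. Let $T_j$ be the Chebyshev polynomials. If $q$ has degree at most $j$ and $|q|\le1$ on $[-1,1]$, then $|q(t)|\le T_j(|t|)\le(|t|+\sqrt{t^2-1})^j$ for $|t|\ge1$ (Chebyshev's inequality), and $|q'(t)|\le j/\sqrt{1-t^2}$ for $|t|<1$ (Bernstein's inequality); see \citet{BE95}.

Let $S$ be the unit sphere of $\R^n$, $n\ge3$. A coordinate of a uniform point of $S$ exceeds $t\in(0,1)$ in absolute value with probability at most $2e^{-nt^2/2}$ \citep{B97}. Let $P_0,P_1,\dots$ be the orthogonal polynomials for the law of this coordinate, normalized by $P_j(1)=1$. We use two facts from \citet[Chapter~2]{AH12}. First, the average of a spherical harmonic $Y$ of degree $j$ over $\{z\in S:u\cdot z=t\}$ is $P_j(t)Y(u)$. Second,
\begin{equation}\label{e:laplace}
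P_j(t)=\E\big[(t+\mathrm{i}\sqrt{1-t^2}\,v)^j\big]\qquad(|t|\le1),
\end{equation}
where $v$ is a coordinate of a uniform point of the unit sphere of $\R^{n-1}$. In particular $|P_j|\le1$ on $[-1,1]$.

\section{Two separable learning problems that the unhinged loss cannot tell apart}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let $0<\gamma\le10^{-4}$, let $m\ge1/\gamma$ be an integer, and let $d\ge C\ln m$. For every feature space $V$ on $\Ball$ of dimension at most $m$, there are distributions $\cD_1,\cD_2$, each with margin $\gamma$ and supported on at most $2m+2$ points, such that
\begin{itemize}
\item[(a)] $U_{\cD_1}(f)=U_{\cD_2}(f)$ for every $f\in V$, and
\item[(b)] $\err_{\cD_1}(h)+\err_{\cD_2}(h)\ge m^{-C\gamma}$ for every classifier $h$.
\end{itemize}
\end{theorem}

In particular, for every $\cF\subseteq V$ the two distributions have the same minimizers over $\cF$, and the sign of each minimizer has error at least $\frac12m^{-C\gamma}$ on one of them. For kernels, the precision of the minimization takes the place of the dimension.

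\begin{theorem}\label{t:kernel}
Let $\gamma,m,d$ be as in Theorem~\ref{t:main}, and let $\Phi$ be a Borel map from $\Ball$ to the unit ball of a separable Hilbert space. There are distributions $\cD_1,\cD_2$ with margin $\gamma$ that satisfy (b), and for which $|U_{\cD_1}(f)-U_{\cD_2}(f)|\le1/m$ for all $f=\langle v,\Phi(\cdot)\rangle$ with $\|v\|\le1$.
\end{theorem}

The two distributions will have different targets. They share a set of points on which the targets disagree, which gives (b). They differ on points where the targets agree, and this difference is arranged to cancel the effect of the disagreement on the loss. We first do this for polynomials in two variables, and then transfer it to $V$.

Throughout this section we fix
\[
k=\lceil50\ln m\rceil,\qquad \alpha=2\gamma,\qquad H=e^{200k\gamma},\qquad J=e^{k/50},\qquad n=2\cdot10^7k .
\]
Then $1\le H\le J$ and $J\ge m\ge10^4$. We take $C$ large enough that $d\ge2n$ and $(1-\gamma)/H\ge m^{-C\gamma}$. We have not tried to optimize the constants.

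\subsection{Three signed measures in the plane}

A point $a=(a_1,a_2)$ of the plane will record the scores of the two targets. They agree, with a margin, on
\[
A=[\alpha,\tfrac12]^2\cup[-\tfrac12,-\alpha]^2 .
\]
Let $\cP$ be the space of polynomials in $a$ of total degree at most $k$. We need the following consequence of Chebyshev's inequality, proved in Appendix~\ref{a:poly}.

\begin{lemma}\label{l:gap}
Let $0<t\le1/16$. If $q$ has degree at most $j$ and $|q(s)|\le1$ for $t\le|s|\le1/8$, then $|q(s)|\le2e^{12jt}$ for $|s|\le1/8$.
\end{lemma}

\begin{lemma}\label{l:plane}
There are finitely supported signed measures $\tau,\chi,\rho$ on $A$ such that the following hold for all $p\in\cP$.
\begin{itemize}
\item[(i)] $\int p\,d\tau=p(\alpha,-\alpha)-p(-\alpha,\alpha)$, \ $\int\sign(a_1)\,d\tau=0$, \ and $\|\tau\|\le2(H-1)$.
\item[(ii)] $\int p\,d\chi=0$, \ $\int\sign(a_1)\,d\chi=1$, \ and $\|\chi\|\le6J$.
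\item[(iii)] $\int p\,d\rho=\E[p(z_1,z_2)]$ and $\|\rho\|\le6J$, where $z_1,z_2$ are the first coordinates of two independent uniform points of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
On a finite-dimensional space of continuous functions on $A$ with the supremum norm, the dual unit ball is the absolutely convex hull of the point evaluations. So a functional of norm at most $N$ is represented by a finitely supported measure of norm at most $N$, and it suffices to bound three functionals.

(i) Suppose $|p|\le1$ on $A$, and put
\[
q_1(s)=p(-3\alpha+2s,\,-3\alpha+s),\qquad q_2(s)=p(-3\alpha+s,\,-3\alpha+2s).
\]
Both lines lie in $A$ for $4\alpha\le|s|\le1/8$. By Lemma~\ref{l:gap}, $|q_i|\le2e^{48k\alpha}$ on $[-1/8,1/8]$. Bernstein's inequality on this interval gives $|q_i'|\le18ke^{48k\alpha}$ on $[0,2\alpha]$, so
\[
|q_i(2\alpha)-q_i(0)|\le36k\alpha\,e^{48k\alpha}\le e^{84k\alpha}-1\le H-1 .
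\]
Now $q_1(0)=q_2(0)$, $q_1(2\alpha)=p(\alpha,-\alpha)$ and $q_2(2\alpha)=p(-\alpha,\alpha)$. Hence the functional in (i) has norm at most $2(H-1)$, and is represented by a measure $\tau_0$ of at most this norm. Let $\tau_1$ be the image of $\tau_0$ under the exchange of $a_1$ and $a_2$. This exchange negates the functional and preserves both $A$ and the function $\sign(a_1)$ on $A$. So $\tau=(\tau_0-\tau_1)/2$ has all three properties.

(ii) We claim that $\delta=\sup_A|p-\sign(a_1)|$ is at least $1/(6J)$ for every $p\in\cP$. We may assume $0<\delta<1$. Then $q(s)=p(s,s)$ has a zero in $(-\alpha,\alpha)$, and $|q^2-1|\le3\delta$ for $\alpha\le|s|\le1/8$. Applying Lemma~\ref{l:gap} to $(q^2-1)/(3\delta)$ at that zero gives $1\le6\delta e^{24k\alpha}\le6\delta J$, as claimed. Thus the functional $p+c\,\sign(a_1)\mapsto c$ has norm at most $6J$.

(iii) Suppose $|p|\le1$ on $A$, and let $\beta=10^{-3}$. If $\|a\|_\infty\le\beta$, then $a+(s,s)\in A$ for $\alpha+\beta\le|s|\le1/8$. So Lemma~\ref{l:gap} gives $|p(a)|\le2e^{12k(\alpha+\beta)}\le2J$. Chebyshev's inequality along lines through the origin then gives $|p|\le2J(2/\beta)^k\le2Je^{8k}$ on $[-1,1]^2$. Finally,
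\[
\Pr[\max(|z_1|,|z_2|)>\beta]\le4e^{-n\beta^2/2}=4e^{-10k}\le e^{-8k},
\]
so $|\E[p(z_1,z_2)]|\le4J$.
\end{proof}

Let $\psi$ be the unit mass at $(\alpha,-\alpha)$, minus the unit mass at $(-\alpha,\alpha)$, minus $\tau$. Then $\psi$ annihilates $\cP$, and $2\le\|\psi\|\le2H$.

\subsection{Hiding the two targets}

Let $X=S\times S$ with the uniform probability measure $\mu$. We identify $x=(x_1,x_2)\in X$ with the point $(x_1,x_2,0,\dots,0)/\sqrt2$ of $\Ball$. For $u=(u_1,u_2)\in X$ and $a\in(-1,1)^2$, let $B_{u,a}$ be the uniform distribution on
\[
\{x\in X:\ u_1\cdot x_1=a_1,\ u_2\cdot x_2=a_2\}.
\]
If $u\sim\mu$ and then $x\sim B_{u,a}$, rotation invariance gives $x\sim\mu$. We lift a finitely supported signed measure $\nu$ on $(-1,1)^2$ to the signed measure $\nu^u=\sum_a\nu(\{a\})B_{u,a}$ on $X$. It has the same norm as $\nu$.

\begin{lemma}\label{l:hide}
Let $\zeta=12J^{-11.5}$. Let $F$ be a Borel map from $X$ to a separable Hilbert space with $\|F(x)\|\le R$ for all $x$. For $u\sim\mu$, each of
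\[
\Big\|\int F\,d\psi^u\Big\|,\qquad\Big\|\int F\,d\chi^u\Big\|,\qquad\Big\|\int F\,d\rho^u-\int F\,d\mu\Big\|
\]
has expectation at most $\zeta R$.
\end{lemma}

\begin{proof}
First let $F$ be real-valued. By Jensen's inequality, the map taking $F$ to the function $u\mapsto\int F\,dB_{u,a}$ is a contraction on $L^2(\mu)$. It multiplies the product of a spherical harmonic of degree $j$ in $x_1$ and one of degree $l$ in $x_2$ by $P_j(a_1)P_l(a_2)$. The spaces spanned by these products, for $j,l\ge0$, form an orthogonal decomposition of $L^2(\mu)$, so the three operators in the statement are diagonal in this decomposition.

For $j+l\le k$, all three eigenvalues vanish by Lemma~\ref{l:plane} and the orthogonality of the $P_j$. If $j+l>k$, one of the indices, say $j$, exceeds $k/2$. For $|t|\le1/2$, equation \eqref{e:laplace} gives
\[
|P_j(t)|\le\E\big[(\tfrac14+\tfrac34v^2)^{k/4}\big]\le3^{-k/4}+\Pr[|v|>\tfrac13]\le3^{-k/4}+2e^{-(n-1)/18}\le2e^{-k/4}.
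\]
The three measures are supported in $[-1/2,1/2]^2$ and have norm at most $6J$. So every eigenvalue has absolute value at most $12Je^{-k/4}=\zeta$, and each operator has norm at most $\zeta$. For vector-valued $F$, sum the squared bounds over an orthonormal basis. The lemma then follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{From a signed measure to two distributions}

Fix $u$. The two targets are $y_i(x)=\sign(u_i\cdot x_i)$ for $i=1,2$. Let $\Xa$ be the set of $x\in X$ with $(u_1\cdot x_1,u_2\cdot x_2)\in A$, and let $\Xd$ be the set where this pair equals $\pm(\alpha,-\alpha)$. The targets agree on $\Xa$ and disagree on $\Xd$. On both sets each target has margin at least $\alpha/\sqrt2\ge\gamma$. For a signed measure $\Psi$, put $\ell(\Psi)=\int_{\Xa}y_1\,d\Psi$. By Lemma~\ref{l:plane},
\[
\ell(\psi^u)=0,\qquad\ell(\chi^u)=1 .
\]

\begin{lemma}\label{l:pair}
Let $\Psi$ be a nonzero finite signed measure on $\Xa\cup\Xd$ such that $y_1\Psi\ge0$ on $\Xd$ and $\ell(\Psi)=0$. There are distributions $\cD_1,\cD_2$ with margin $\gamma$ such that, for every bounded Borel $f$ and every classifier $h$,
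\[
U_{\cD_2}(f)-U_{\cD_1}(f)=\frac{2}{\|\Psi\|}\int f\,d\Psi,\qquad
\err_{\cD_1}(h)+\err_{\cD_2}(h)\ge\frac{|\Psi|(\Xd)}{\|\Psi\|}.
\]
\end{lemma}

\begin{proof}
Let $\theta_0$ be the restriction of $|\Psi|/2$ to $\Xd$. Let $\theta_1$ and $\theta_2$ be the positive and negative parts of the restriction of $y_1\Psi$ to $\Xa$. They have equal mass because $\ell(\Psi)=0$, so $\theta_0+\theta_i$ has mass $\|\Psi\|/2$ for $i=1,2$. Let $\cD_i$ draw $x$ from the normalization of $\theta_0+\theta_i$ and label it $y_i(x)$.

Checking the two regions separately shows that $y_1(\theta_0+\theta_1)-y_2(\theta_0+\theta_2)=\Psi$, which gives the identity. At each point of $\Xd$ the classifier $h$ disagrees with one of the targets. So the two errors sum to at least $\theta_0(\Xd)/(\|\Psi\|/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kernel}]
By Lemma~\ref{l:hide}, some $u$ satisfies $\|\int\Phi\,d\psi^u\|\le\zeta\le1/m$. Apply Lemma~\ref{l:pair} to $\psi^u$, using $|\psi^u|(\Xd)=2$ and $2\le\|\psi^u\|\le2H$.
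\end{proof}

\subsection{Making the losses exactly equal}\label{s:exact}

Lemma~\ref{l:hide} is not enough for Theorem~\ref{t:main}. A small difference between two losses can change the minimizer, and a function in $V$ may be concentrated on a tiny set. We deal with the second problem by down-weighting a small part of $X$. The next lemma is a version for measures of the leverage score reweighting of \citet{CLM15}. Appendix~\ref{a:weights} has a proof.

\begin{lemma}\label{l:weights}
For every $L>0$ there is a Borel function $r:X\to[0,1]$ with $\mu(r<1)\le m/L$, and a vector $g$ of Borel functions forming a basis of $\{rf:f\in V\}$, such that $\int gg^{\top}d\mu=I$ and $\|g(x)\|^2\le L$ for every $x\in X$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Apply Lemma~\ref{l:weights} with $L=J^6$, so that $\mu(r<1)\le J^{-5}$. For $\nu\in\{\psi,\chi\}$ and $u\in X$, define
\[
e_\nu=\int g\,d\nu^u,\qquad b_\nu=\int(1-r)\,d|\nu^u|,\qquad G=\int gg^{\top}d\rho^u .
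\]
For $u\sim\mu$, Lemma~\ref{l:hide} gives $\E\|e_\nu\|\le\zeta\sqrt L$ and $\E\|G-I\|_{\mathrm F}\le\zeta L$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Also $\E\,b_\nu\le\|\nu\|\,\mu(r<1)\le6J^{-4}$. By Markov's inequality and a union bound over these five quantities, we can fix $u$ with
\[
\|e_\nu\|\le6\zeta\sqrt L,\qquad b_\nu\le36J^{-4}\quad(\nu=\psi,\chi),\qquad\|G-I\|_{\mathrm F}\le6\zeta L\le\tfrac12 .
\]

We first correct $\psi^u$ and $\chi^u$ so that they annihilate $V$. Put
\[
\xi_\nu(x)=g(x)^{\top}G^{-1}e_\nu,\qquad\tilde\nu=r\,(\nu^u-\xi_\nu\,\rho^u).
\]
If $f\in V$, then $rf=c^{\top}g$ for some vector $c$, and so
\[
\int f\,d\tilde\nu=c^{\top}\big(e_\nu-GG^{-1}e_\nu\big)=0 .
\]
Since $G^{-1}$ has operator norm at most $2$, we have $|\xi_\nu|\le12\zeta L=144J^{-5.5}$ everywhere. Using $J\ge10^4$,
\[
\|\tilde\nu-\nu^u\|\le b_\nu+6J\sup|\xi_\nu|\le36J^{-4}+864J^{-4.5}\le\delta,\qquad\text{where }\delta=45J^{-4}.
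\]

Next we restore the condition on $\ell$. We have $|\ell(\tilde\psi)|\le\delta$ and $\ell(\tilde\chi)\ge1-\delta$. Let
\[
\Psi=\tilde\psi-\frac{\ell(\tilde\psi)}{\ell(\tilde\chi)}\,\tilde\chi .
\]
Then $\Psi$ annihilates $V$, $\ell(\Psi)=0$, and
\[
\|\Psi-\psi^u\|\le\delta+2\delta(6J+\delta)\le585J^{-3}\le1/m\le\gamma .
\]
The measures $\rho^u$ and $\chi^u$ live on $\Xa$. So on $\Xd$ we have $\Psi=r\psi^u$, and hence $y_1\Psi\ge0$ there. Lemma~\ref{l:pair} now gives distributions that satisfy (a), and for which
\[
\err_{\cD_1}(h)+\err_{\cD_2}(h)\ge\frac{2-\gamma}{2H+\gamma}\ge\frac{1-\gamma}{H}\ge m^{-C\gamma}.
\]

It remains to make the supports finite. The mean of a bounded random vector in $\R^m$ lies in the convex hull of its values. So by Carath\'eodory's theorem, each of $\theta_0,\theta_1,\theta_2$ in the proof of Lemma~\ref{l:pair} can be replaced by a nonnegative measure on at most $m+1$ points of the same region, with the same mass and the same integral of $y_1f$ for every $f\in V$. This preserves the margins, (a) and (b).
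\end{proof}

The dimension $d$ has to grow with $m$. The ball $\Ball$ can be partitioned into at most $(5/\gamma)^d$ Borel cells of diameter at most $\gamma$, and oppositely labeled examples never share a cell. Minimizing the unhinged loss over the $[-1,1]$-valued functions that are constant on cells therefore gives error zero. So the hypothesis $d\ge C\ln m$ cannot be weakened by more than a factor $O(\ln(1/\gamma))$.

\section{A feature space that matches the lower bound}

The upper bound combines known ideas: polynomial approximation of the sign function \citep{KKMS08,SSS11} and a random projection that reduces the rank \citep{LSh09}. We include the argument in order to cover errors close to $1/2$ as well as small ones. The following lemma is proved in Appendix~\ref{a:poly}.

\begin{lemma}\label{l:sign}
Let $c_0=1/5400$. For every $\gamma\in(0,1)$ and integer $k\ge1$ there is an odd polynomial $p$ of degree at most $2k$ with $|p|\le1$ on $[-1,1]$ and $p\ge1-e^{-c_0k\gamma}$ on $[\gamma/2,1]$. The absolute values of its coefficients sum to at most $3^{2k+1}$.
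\end{lemma}

\begin{theorem}\label{t:upper}
There are absolute constants $C',c>0$ with the following property. For $\gamma\in(0,1)$, $d\ge1$ and $m\ge C'd^2\gamma^{-6}$, there is a feature space $V$ of dimension at most $m$ such that, for every $\cD$ with margin $\gamma$ and every $0\le\eta<1/2$, each minimizer $f$ of $U_{\overline\cD_\eta}$ over $\cF=\{f\in V:\sup|f|\le1\}$ satisfies $U_\cD(f)\le m^{-c\gamma}$.

Hence $\sign f$ has error at most $m^{-c\gamma}$, and predicting $1$ with probability $(1+f(x))/2$ has error at most $\frac12m^{-c\gamma}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor(\ln m)/14\rfloor$, which is at least $(\ln m)/28$ when $C'$ is large. Take $p(t)=\sum_jp_jt^j$ from Lemma~\ref{l:sign}, and put $B=3^{2k+1}$, $\lambda=c_0k\gamma$ and $\delta=\lambda e^{-\lambda}/4$. The vectors
\[
a(w)=\bigoplus_j\sign(p_j)\sqrt{|p_j|}\,w^{\otimes j},\qquad b(x)=\bigoplus_j\sqrt{|p_j|}\,x^{\otimes j}\qquad(w,x\in\Ball)
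\]
have squared norm at most $B$ and satisfy $a(w)\cdot b(x)=p(w\cdot x)$.

Let $N\subset\Ball$ be a $(\gamma/4)$-net of size at most $(9/\gamma)^d$. Write $\hat x$ for the point of $N$ nearest to $x$, with ties broken in a fixed order. By the lemma of \citet{JL84}, there is a linear map $\Pi$ into a space of dimension $O(B^2\delta^{-2}\ln(2|N|))$ such that $|\Pi a(w)\cdot\Pi b(x)-p(w\cdot x)|\le\delta$ for all $w,x\in N$. Since $\delta\ge c_0\gamma e^{-k}/4$, this dimension is $O(e^{7k}d\gamma^{-3})$, which is at most $m$ when $C'$ is large. Let $V$ be spanned by the coordinates of $x\mapsto\Pi b(\hat x)$.

Suppose that $w$ separates $\cD$ with margin $\gamma$. Then $y(\hat w\cdot\hat x)\ge\gamma/2$ almost surely. The function $f^*(x)=\Pi a(\hat w)\cdot\Pi b(\hat x)/(1+\delta)$ belongs to $\cF$, and
\[
U_\cD(f^*)\le e^{-\lambda}+2\delta=e^{-\lambda}(1+\lambda/2)\le e^{-\lambda/2}\le m^{-c_0\gamma/56}.
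\]
Minimizers exist because $\cF$ is compact, and by \eqref{e:noise} each of them has $U_\cD(f)\le U_\cD(f^*)$. Finally, $1-yf(x)$ is nonnegative, and is at least $1$ wherever $\sign f$ errs. The randomized classifier has error exactly $U_\cD(f)/2$.
\end{proof}

Let $m^*(d,\gamma,\epsilon)$ be the least dimension of a feature space containing a class $\cF$ with the following property: for every $\cD$ with margin $\gamma$, the loss $U_\cD$ has a minimizer over $\cF$, and the sign of every minimizer has error at most $\epsilon$.

\begin{corollary}\label{c:tight}
There is an absolute constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, $0<\epsilon\le0.49$ and $\gamma^{-1}\ln(1/\epsilon)\le d\le(1/\epsilon)^{1/\gamma}$,
\[
m^*(d,\gamma,\epsilon)=(1/\epsilon)^{\Theta(1/\gamma)} .
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{t:upper}. For the lower bound, let $m=\lfloor(2\epsilon)^{-1/(2C\gamma)}\rfloor$. Then $C\ln m\le d$, and $m\ge1/\gamma$ if $\gamma_0$ is small. By Theorem~\ref{t:main}, every class in a space of dimension at most $m$ whose minimizers exist has a minimizer with error at least $\frac12\sqrt{2\epsilon}>\epsilon$ on some distribution with margin $\gamma$. Since $\epsilon\le0.49$, we have $\ln(1/(2\epsilon))=\Theta(\ln(1/\epsilon))$.
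\end{proof}

\section{Regularization and implicit bias}

\citet{LS22} also describe the iterates of gradient descent and coordinate descent on the unhinged loss. Because Theorem~\ref{t:main}(a) is an equality, it applies to these algorithms without any analysis of their trajectories. Any procedure that depends on $\cD$ only through the restriction of $U_\cD$ to $V$ has the same output distribution on $\cD_1$ and on $\cD_2$. Its expected error is therefore at least $\frac12m^{-C\gamma}$ on one of them. By \eqref{e:noise}, this remains true at every noise rate.

This covers minimization with an arbitrary data-independent penalty. It covers gradient descent, with any initialization, step sizes and stopping time, in any parametrization of a subset of $V$. It also covers coordinate descent, so a booster that sees the data only through the unhinged loss needs a pool of $\exp(\Omega(1/\gamma))$ base classifiers to guarantee error $0.49$.

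\section{Discussion}

Enlarging the model does make the unhinged loss accurate on separable data, but in the worst case it takes exponentially many features. Since the strongly RCN-robust convex potentials are rescalings and shifts of the unhinged loss, the same cost applies to all of them.

Our bounds leave some gaps. The constants in the exponents are far apart, and the lower bound needs a much smaller margin than Theorem~\ref{t:LS} does. For errors close to $1/2$, Theorem~\ref{t:upper} matches Theorem~\ref{t:main} only with randomized predictions, and we do not know whether $\sign f$ can attain advantage $\Theta(\gamma\ln m)$ over random guessing. The feature space is fixed before the distribution is chosen, so our results do not address features learned from the data. It would also be interesting to find the corresponding rate for the multiclass unhinged loss.

\appendix

\section{Two facts about polynomials}\label{a:poly}

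\begin{proof}[Proof of Lemma~\ref{l:gap}]
Let $b=1/8$, and write $q(s)=q_0(s^2)+s\,q_1(s^2)$, where $q_0$ and $q_1$ have degree at most $j/2$. On $[t^2,b^2]$ we have $|q_0|\le1$ and $|q_1|\le1/t$. Map this interval affinely onto $[-1,1]$. The points of $[0,t^2]$ go to points of absolute value at most $(b^2+t^2)/(b^2-t^2)$. So Chebyshev's inequality gives $|q_0|\le K$ and $|q_1|\le K/t$ on $[0,t^2]$, where
\[
K=\Big(\frac{b+t}{b-t}\Big)^{j/2}\le e^{12jt}.
\]
Here we used $(1+z)/(1-z)\le e^{3z}$ for $0\le z\le1/2$. Hence $|q(s)|\le2K$ for $|s|\le t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sign}]
We amplify a weak approximation by majority vote, as in \citet{DGJSV10}. Let $j$ be the largest odd integer at most $\min(k,1/\gamma)$, so that $j\ge\min(k,1/\gamma)/3$. The function $W(t)=(T_j(t)/t)^2$ is an even polynomial, and $|T_j(\sin\theta)|=|\sin j\theta|$. It follows that $W(t)\le\min(j^2,t^{-2})$ on $(0,1]$ and $W(t)\ge4j^2/\pi^2$ on $[0,1/j]$. In particular $\int_0^1W\le2j$. So
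\[
q(t)=\int_0^tW\Big/\int_0^1W
\]
is an odd increasing polynomial of degree $2j-1$, bounded by $1$ on $[-1,1]$, with $q(\gamma/2)\ge j\gamma/10$.

If $k\le1/\gamma$, take $p=q$. Then $p(\gamma/2)\ge k\gamma/30\ge1-e^{-k\gamma/30}$.

Otherwise $q\ge1/30$ on $[\gamma/2,1]$. Let $i\ge k\gamma/3$ be the largest odd integer at most $k\gamma$. Let $M(z)$ be the expected majority vote of $i$ independent signs with mean $z$. This is an odd polynomial of degree at most $i$ that maps $[-1,1]$ into itself. For $z\ge0$, each of the $2^{i-1}$ outcomes with a negative majority has probability at most $((1-z^2)/4)^{i/2}$, so $1-M(z)\le(1-z^2)^{i/2}$. Then $p=M\circ q$ has degree at most $2k$, and $1-p\le e^{-i/1800}\le e^{-c_0k\gamma}$ on $[\gamma/2,1]$.

In both cases $|p|\le1$ on $[-1,1]$, so the coefficients of $p$ in the Chebyshev basis have absolute value at most $2$. By the three-term recurrence, the absolute values of the coefficients of $T_l$ sum to at most $3^l$. Summing over $l\le2k$ gives the last claim.
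\end{proof}

\section{The reweighting exists}\label{a:weights}

\begin{proof}[Proof of Lemma~\ref{l:weights}]
Choose a basis for the subspace of functions in $V$ that vanish $\mu$-almost everywhere on $X$. The set of points of $X$ where some member of this basis is nonzero is $\mu$-null. Put $r=0$ on this set, and restrict all functions to its complement. There, $\int\omega f^2d\mu$ is a positive definite form on $V$ for every Borel $\omega$ with values in $(0,1]$.

Starting from $\omega_0=1$, define
\[
\Lambda_i(x)=\sup\Big\{f(x)^2:\ f\in V,\ \int\omega_if^2\,d\mu\le1\Big\},\qquad\omega_{i+1}=\min\{1,L/\Lambda_i\},
\]
with $\omega_{i+1}=1$ where $\Lambda_i=0$. The function $\Lambda_i$ is the sum of the squares of a basis of $V$ that is orthonormal in $L^2(\omega_i\mu)$. So it is finite and Borel, $\omega_{i+1}$ is positive, and $\int\omega_i\Lambda_i\,d\mu\le m$. By induction, the sequence $\omega_i$ is nonincreasing and the sequence $\Lambda_i$ is nondecreasing.

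If $\omega_i(x)<1$, then $\omega_i(x)\Lambda_i(x)\ge\omega_i(x)\Lambda_{i-1}(x)=L$. Hence $\mu(\omega_i<1)\le m/L$. These sets increase with $i$, so the limit $\omega$ of the $\omega_i$ also satisfies $\mu(\omega<1)\le m/L$. Let $r=\sqrt\omega$.

For all $x$ and all $f\in V$, we have $\omega_{i+1}(x)f(x)^2\le L\int\omega_if^2d\mu$. Dominated convergence gives
\[
(rf)(x)^2\le L\int(rf)^2\,d\mu ,
\]
and this also holds on the null set where we put $r=0$. So the $L^2(\mu)$ inner product is definite on $\{rf:f\in V\}$. Let $g$ be an orthonormal basis of this space. The last display says that $(c^{\top}g(x))^2\le L$ for every unit vector $c$, which means that $\|g(x)\|^2\le L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Atkinson and Han(2012)]{AH12}
K.~Atkinson and W.~Han.
\newblock \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}.
\newblock Springer, 2012.

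\bibitem[Ball(1997)]{B97}
K.~Ball.
\newblock An elementary introduction to modern convex geometry.
\newblock In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Borwein and Erd\'elyi(1995)]{BE95}
P.~Borwein and T.~Erd\'elyi.
\newblock \emph{Polynomials and Polynomial Inequalities}.
\newblock Springer, 1995.

\bibitem[Cohen et~al.(2015)]{CLM15}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
\newblock Uniform sampling for matrix approximation.
\newblock In \emph{ITCS}, 2015.

\bibitem[Dagan and Feldman(2020)]{DF20}
Y.~Dagan and V.~Feldman.
\newblock Interaction is necessary for distributed learning with privacy or communication constraints.
\newblock In \emph{STOC}, 2020. arXiv:1911.04014.

\bibitem[Daniely et~al.(2014)]{DLS14}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz.
\newblock The complexity of learning halfspaces using generalized linear methods.
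\newblock In \emph{COLT}, 2014. arXiv:1211.0616.

\bibitem[Diakonikolas et~al.(2010)]{DGJSV10}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio, and E.~Viola.
\newblock Bounded independence fools halfspaces.
\newblock \emph{SIAM Journal on Computing}, 39(8), 2010.

\bibitem[Diakonikolas et~al.(2017)]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
\newblock Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
\newblock In \emph{FOCS}, 2017.

\bibitem[Feldman(2011)]{F11}
V.~Feldman.
\newblock Distribution-independent evolvability of linear threshold functions.
\newblock In \emph{COLT}, 2011. arXiv:1103.4904.

\bibitem[Johnson and Lindenstrauss(1984)]{JL84}
W.~B. Johnson and J.~Lindenstrauss.
\newblock Extensions of Lipschitz mappings into a Hilbert space.
\newblock \emph{Contemporary Mathematics}, 26, 1984.

\bibitem[Kalai et~al.(2008)]{KKMS08}
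A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio.
\newblock Agnostically learning halfspaces.
\newblock \emph{SIAM Journal on Computing}, 37(6), 2008.

\bibitem[Lee and Shraibman(2009)]{LSh09}
T.~Lee and A.~Shraibman.
\newblock An approximation algorithm for approximation rank.
\newblock In \emph{CCC}, 2009.

\bibitem[Long and Servedio(2010)]{LS10}
P.~M. Long and R.~A. Servedio.
\newblock Random classification noise defeats all convex potential boosters.
\newblock \emph{Machine Learning}, 78(3), 2010.

\bibitem[Long and Servedio(2022)]{LS22}
P.~M. Long and R.~A. Servedio.
\newblock The perils of being unhinged: On the accuracy of classifiers minimizing a noise-robust convex loss.
\newblock \emph{Neural Computation}, 34(6):1488--1499, 2022. arXiv:2112.04590.

\bibitem[Mansour et~al.(2022)]{MNW22}
Y.~Mansour, R.~Nock, and R.~C. Williamson.
\newblock What killed the convex booster?
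\newblock arXiv:2205.09628, 2022.

\bibitem[Shalev-Shwartz et~al.(2011)]{SSS11}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
\newblock Learning kernel-based halfspaces with the 0-1 loss.
\newblock \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Sherstov(2011)]{S11}
A.~A. Sherstov.
\newblock The pattern matrix method.
\newblock \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[van Rooyen et~al.(2015)]{VRMW15}
B.~van Rooyen, A.~K. Menon, and R.~C. Williamson.
\newblock Learning with symmetric label noise: The importance of being unhinged.
\newblock In \emph{NIPS}, 2015. arXiv:1505.07634.

\end{thebibliography}

\end{document}
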